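# Multivariate Versus Independent Mixtures of *g* Priors: An Oracle Inequality Over All Symmetric Priors

Claude

*Autonomous unpublished manuscript*

Mixtures of $g$ priors are invariant to the basis of each model, whereas ridge, horseshoe, and spike-and-slab priors treat the coefficients as independent. Liang et al. (2008) asked which kind should be recommended. We study this question for estimation of the mean in the normal linear model with unknown variance. For every design with $n>100$ observations and $p\ge2$ predictors, we construct one mixture of $g$ priors that depends on the design alone. Its posterior risk is at most an absolute constant times the sum of $\log p$ and the best prior-mass rate of any exchangeable, sign-symmetric prior, provided that this sum is below a small multiple of $n$. The competing prior may be chosen with knowledge of the true mean, and on some designs no estimator can avoid the term $\log p$. In the other direction, we give a highly collinear design on which every iid normal scale mixture prior, however tuned, has loss of order $n$ when the variance is known, while the mixture of $g$ priors has risk $O(\log n)$.

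KEY WORDS: Bayesian model averaging; Compound decision; Determinantal distribution; Dilution prior; Oracle inequality; Shrinkage priors.

## 1. INTRODUCTION

Consider a response $\mathbf Y\sim \mathrm N(\mathbf 1_n\alpha+\mu,\sigma^2I_n)$ and a design matrix $X$ with columns $x_1,\dots,x_p$, where $\mu$ and the columns are centered. We allow $p>n$ and do not require $\mu$ to lie in the span of the columns. A model $\gamma$ is a set of $p_\gamma$ linearly independent columns, with design matrix $X_\gamma$ and projection matrix $P_\gamma$. Zellner's (1986) $g$ prior for this model is

$$p(\alpha,\sigma^2)\propto\sigma^{-2},\qquad \mu\mid g,\sigma^2,\gamma\sim\mathrm N(0,g\sigma^2P_\gamma).\tag{1}$$

A mixture of $g$ priors completes (1) with a proper distribution on $(\gamma,g)$. Given $g$, the prior within a model depends only on its column space.

Liang, Paulo, Molina, Clyde, and Berger (2008) showed that mixing over $g$ removes the information paradox and, for suitable mixtures, gives consistent selection and prediction. They left two matters open. One was the prior on models, for which they mentioned dilution priors. The other was whether multivariate priors such as (1) should be preferred to priors with independent coefficients.

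Independent priors have since become standard for large $p$, including the Bayesian lasso (Park and Casella 2008), the horseshoe (Carvalho, Polson, and Scott 2010), and spike-and-slab priors (Castillo, Schmidt-Hieber, and van der Vaart 2015). They appear to have two advantages. They can pool many small effects without paying for a search over subsets, and they can accommodate effects of very different sizes. Som, Hans, and MacEachern (2014) showed that the usual mixtures of $g$ priors fail in the second respect. Their remedy, and that of Porwal and Rodriguez (2024), is to use several scale parameters within a model, which gives up invariance.

The closest result in favor of multivariate priors is that of Gao, van der Vaart, and Zhou (2020). For a known bound on the noise level, their elliptical Laplace prior satisfies a sparse oracle inequality on every design, at a cost of order $k\log(ep/k)$ for $k$ variables. That cost can exceed the rate of a dense prior by a logarithmic factor. Competing with all exchangeable priors at once is the aim of compound decision theory (Robbins 1951), which has sharp results for the normal means problem (Jiang and Zhang 2009).

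We show that one mixture of $g$ priors competes with all exchangeable, sign-symmetric priors at once, on any design and with unknown variance. The benchmark is the prior-mass rate, the quantity from which posterior contraction rates are usually derived. Our prior attains the best such rate at each mean, up to a constant factor and an additive $\log p$, whenever the resulting bound is less than $n$. There is no multiplicative logarithm and no condition on sparsity, signal size, or collinearity. We know of no earlier procedure, Bayesian or otherwise, proved to have this property. The main device is a dilution prior, so the two open matters turn out to be connected.

Section 2 defines the prior and states the main theorem, which is proved in Section 3. Section 4 derives comparisons of Bayes risks and marginal likelihoods, including one for the unmodified hyper-$g$ prior. Section 5 shows that the term $\log p$ is necessary and that iid normal scale mixtures have no comparable guarantee. Section 6 discusses the scope of the results.

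## 2. THE PRIOR AND ITS RISK

Integrating out $\alpha$ leaves the centered response $Y$, which we regard as a vector in $\mathbb R^N$, where $N=n-1$. Put $\theta=\mu/\sigma$. If $\mu'$ is a draw from the posterior of a mixture of $g$ priors, the *posterior risk* is

$$\operatorname{Risk}(\theta)=\sigma^{-2}\,E\|\mu'-\mu\|^2,$$

where the expectation covers both the data and the draw. By scale equivariance, it depends only on $\theta$. By Jensen's inequality, it bounds the scaled risk of the model averaging estimator $E[\mu\mid Y]$. The letter $C$ denotes absolute constants.

### 2.1 The Benchmark

Let $\Pi$ be a prior on the standardized coefficients $\beta\in\mathbb R^p$, so that it models $\theta$ as $X\beta$. Its *prior-mass rate* at $\theta$ is

$$\rho_\Pi(\theta)=-\log\int\exp\{-\|\theta-X\beta\|^2/2\}\,\Pi(d\beta).$$

This is the Bayesian resolvability of the Gaussian model (see Zhang 2006). The usual condition for contraction at squared radius $t$ has the form $\Pi(\|X\beta-\theta\|^2\le t)\ge e^{-t}$ (Ghosal, Ghosh, and van der Vaart 2000), and it implies $\rho_\Pi(\theta)\le3t/2$.

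Call $\Pi$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Every mixture of iid priors symmetric about 0 has this property. So does a spike-and-slab prior with iid symmetric slabs whose model probabilities depend only on size. Our benchmark is

$$\rho^*(\theta)=\inf\{\rho_\Pi(\theta):\Pi\text{ symmetric}\}.$$

The infimum is taken separately at each $\theta$, and it tunes the whole distribution.

### 2.2 Construction

Define a distribution $w$ on models by three steps.

1. Put the predictors in uniformly random order. Cut the sequence into $J=\lfloor\log_2p\rfloor+1$ blocks of sizes $1,2,4,\dots$, the last possibly incomplete.
2. The *type* of a model is the vector $(k_1,\dots,k_J)$ counting its columns in each block. Among the types of all models, choose one with probability proportional to $2^{-(k_1+\cdots+k_J)}$.
3. Choose a model of that type with probability proportional to $\det(X_\gamma^TX_\gamma)$, where the empty determinant is 1.

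Determinant weights on models were proposed by George (2010) and Kojima and Komaki (2016). The random blocks are what allow $w$ to serve for all symmetric priors simultaneously.

Before seeing $Y$, form a list that begins with the null model and continues with independent draws from $w$. Let $i_\gamma$ be the first position of $\gamma$ in the list, and set

$$\Delta_\gamma=p_\gamma+2\log(1+i_\gamma),\qquad\Gamma=\{\gamma:\Delta_\gamma\le N/72\}.$$

Only finitely many draws matter, and $\Gamma$ contains the null model when $n>100$. We complete (1) with

$$p(\gamma,g)\propto e^{-18\Delta_\gamma}(1+g)^{p_\gamma/2-N/8-1},\qquad\gamma\in\Gamma,\quad g\ge N.\tag{2}$$

Given $\gamma$, this is a proper hyper-$g$ prior with $a=N/4+2-p_\gamma$, truncated from below as in Bayarri, Berger, Forte, and García-Donato (2012). The factor $(1+g)^{p_\gamma/2}$ prevents a large signal from increasing the penalty on additional variables. The idea of letting the model weights cancel the normalizing constant of the prior within each model comes from Gao et al. (2020).

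### 2.3 Main Result

**Theorem 1.** Let $n>100$ and $p\ge2$, and let $X$ be any design. With probability at least $1-e^{-p^3}$ over the list, the prior (1)–(2) satisfies

$$\min\{\operatorname{Risk}(\theta),n\}\le C\{\rho^*(\theta)+\log p\}\qquad\text{for all }\theta\in\mathbb R^N.\tag{3}$$

Thus each design has one fixed prior for which the right side of (3) bounds the risk whenever it is less than $n$. A bound larger than $n$ would be no better than the risk $N$ of the estimator $Y$.

The statistical part of the proof is the following inequality.

**Theorem 2.** For $n>100$, any list, and all $\theta\in\mathbb R^N$,

$$\operatorname{Risk}(\theta)\le C\min_{\gamma\in\Gamma}\{\|(I-P_\gamma)\theta\|^2+\Delta_\gamma\}.$$

Appendix A contains the proof. Inequalities of this form are known for penalized least squares and exponential weights (Birgé and Massart 2001; Leung and Barron 2006; Baraud, Giraud, and Huet 2009). Here we need one for an ordinary posterior with unknown $\sigma$, uniformly in $\|\theta\|$. The remaining task is to show that the list contains an early, small, and accurate model whenever some symmetric prior has substantial mass near $\theta$.

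## 3. FROM SYMMETRIC PRIORS TO SUBSETS

### 3.1 Ridge Fits as Averages of Subset Fits

For $\lambda\in[0,\infty)^p$, let $K_\lambda=\sum_j\lambda_jx_jx_j^T$ and $H_\lambda=K_\lambda(I+K_\lambda)^{-1}$. Define

$$d(\lambda)=\operatorname{tr}H_\lambda,\qquad b(\lambda,\theta)=\theta^T(I-H_\lambda)\theta,\qquad T(\lambda,\theta)=d(\lambda)+b(\lambda,\theta).$$

Here $d$ is the effective dimension of ridge regression with prior variances $\lambda$, and

$$b(\lambda,\theta)=\min_c\Big\{\|\theta-Xc\|^2+\sum_jc_j^2/\lambda_j\Big\},\tag{4}$$

where $c_j=0$ if $\lambda_j=0$. Matrix inversion reverses order, so $d$ is increasing and $b$ is decreasing in each $\lambda_j$. For the same reason, $d(\lambda+\lambda')\le d(\lambda)+d(\lambda')$.

Consider the weights on models

$$D_\lambda(\gamma)=\frac{\det(X_\gamma^TX_\gamma)\prod_{j\in\gamma}\lambda_j}{\det(I+K_\lambda)}.$$

The next identity goes back to Leamer and Chamberlain (1976). It also underlies recent work on column selection (Dereziński, Khanna, and Mahoney 2020).

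**Lemma 1.** The weights $D_\lambda$ sum to 1, and $EP_\gamma=H_\lambda$ for $\gamma\sim D_\lambda$. In particular,

$$E\{p_\gamma+\|(I-P_\gamma)\theta\|^2\}=T(\lambda,\theta).$$

*Proof.* For any $N\times N$ matrix $A$, expansion in principal minors gives

$$\sum_\gamma\det(X_\gamma^TAX_\gamma)\prod_{j\in\gamma}\lambda_j=\det(I+AK_\lambda),$$

because dependent sets of columns contribute 0. Taking $A=I$ proves the first claim. For $A=I-vv^T$, the determinant on the left is $\det(X_\gamma^TX_\gamma)(1-v^TP_\gamma v)$, and the right side is $\det(I+K_\lambda)(1-v^TH_\lambda v)$. Hence $Ev^TP_\gamma v=v^TH_\lambda v$ for every $v$. ∎

### 3.2 Random Signs

Sign symmetry reduces an arbitrary prior to these ridge quantities. The proof uses the decoupling argument behind the Hanson–Wright inequality (Rudelson and Vershynin 2013).

**Lemma 2.** If $\epsilon_1,\dots,\epsilon_p$ are independent uniform signs, then

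$$E\exp\Big\{-\tfrac12\Big\|\theta-\sum_j\epsilon_j\lambda_j^{1/2}x_j\Big\|^2\Big\}\le\exp\{-T(\lambda,\theta)/128\}.$$

*Proof.* Let $B=(I+K_\lambda)^{-1/2}$, $v=B\theta$, $W=BX\operatorname{diag}(\lambda)^{1/2}$, and $G=W^TW$. Then $\|v\|^2=b$ and $WW^T=H_\lambda$. Consequently, $\|G\|_{\rm op}\le1$ and $\operatorname{tr}G^2\le\operatorname{tr}G=d$. Since $B$ is a contraction, the squared norm in the lemma is at least

$$\|v-W\epsilon\|^2=b+d-2v^TW\epsilon+Q,\qquad Q=\sum_{i\ne j}G_{ij}\epsilon_i\epsilon_j.$$

Put $s=1/64$. Replacing the coefficient $1/2$ by $s$ and applying the Cauchy–Schwarz inequality bounds the expectation by

$$e^{-s(b+d)}\big(Ee^{4sv^TW\epsilon}\big)^{1/2}\big(Ee^{-2sQ}\big)^{1/2}.\tag{5}$$

The inequality $\cosh x\le e^{x^2/2}$ gives $Ee^{4sv^TW\epsilon}\le e^{8s^2b}$.

For a uniformly random set $S$ of indices, $Q=4E_S[\epsilon_S^TG_{S,S^c}\epsilon_{S^c}]$. For fixed $S$, the same inequality allows us to replace the two sign vectors in turn by standard normal vectors. This gives

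$$E\exp(-8s\,\epsilon_S^TG_{S,S^c}\epsilon_{S^c})\le\det(I-64s^2G_{S,S^c}G_{S,S^c}^T)^{-1/2}\le e^{64s^2d},$$

where we used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. By Jensen's inequality, $Ee^{-2sQ}\le e^{64s^2d}$. Thus (5) is at most $e^{-s(b+d)/2}$. ∎

Write $\lambda^\pi=(\lambda_{\pi(1)},\dots,\lambda_{\pi(p)})$ for a uniformly random permutation $\pi$, and define

$$\Psi(\theta)=\inf_\lambda\big[-\log E_\pi\exp\{-T(\lambda^\pi,\theta)\}\big].$$

Under a symmetric prior, the vector $\beta^2$ of squared coefficients is exchangeable, and the signs are conditionally independent and uniform. Lemma 2 and Jensen's inequality give

$$e^{-\rho_\Pi(\theta)}\le Ee^{-T(\beta^2,\theta)/128}\le\big(Ee^{-T(\beta^2,\theta)}\big)^{1/128}\le e^{-\Psi(\theta)/128}.$$

Therefore

$$\Psi(\theta)\le128\,\rho^*(\theta).\tag{6}$$

### 3.3 Dyadic Blocks

The entries of $\lambda$ can range over arbitrarily many orders of magnitude, so placing a prior on a grid of their values would not give a uniform bound. We instead make $\lambda$ constant on each block. Its values then cancel from $D_\lambda$ once we condition on the type.

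To control this rounding we use theorem 5.1 of Talagrand (1995). For a nonempty set $A$ of permutations, let $f(A,\pi)$ be the least squared norm in the convex hull of the vectors $(\mathbb 1\{\pi(j)\ne\tau(j)\})_{j\le p}$, $\tau\in A$. For uniform $\pi$, the theorem states that

$$E\exp\{f(A,\pi)/16\}\le1/\Pr(A).\tag{7}$$

**Theorem 3.** Let $\mathcal A(\theta,s)=\{\gamma:p_\gamma+\|(I-P_\gamma)\theta\|^2\le s\}$. For every design, every $\theta$, and every $t\ge\Psi(\theta)+1$,

$$w\{\mathcal A(\theta,360t)\}\ge e^{-360t}/p.$$

*Proof.* Choose $\lambda_1\ge\cdots\ge\lambda_p$ with $E_\pi e^{-T(\lambda^\pi,\theta)}\ge e^{-t}$. We identify $\pi(j)$ with the position of predictor $j$ in step 1 of the construction. The set $A=\{\pi:T(\lambda^\pi,\theta)\le2t\}$ satisfies

$$\Pr(A)\ge e^{-t}-e^{-2t}\ge e^{-t}/2.$$

We first show that $d(\lambda^\pi)$ is of order at most $t$ for nearly all $\pi$. Fix $\pi$ and let

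$$h_j=\lambda_{\pi(j)}x_j^T(I+K_{\lambda^\pi})^{-1}x_j.$$

These numbers lie in $[0,1]$ and sum to $d(\lambda^\pi)$. Suppose that $\tau\in A$ agrees with $\pi$ exactly on the set $S$. Setting the entries outside $S$ to 0 and using monotonicity gives

$$2t\ge d(\lambda^\tau)\ge d(\lambda^\pi\mathbb 1_S)\ge\sum_{j\in S}h_j.$$

Hence $d(\lambda^\pi)\le2t+\sum_jh_j\mathbb 1\{\pi(j)\ne\tau(j)\}$. Taking convex combinations and using $\sum h_j^2\le d(\lambda^\pi)$, we obtain

$$d(\lambda^\pi)\le2t+\{d(\lambda^\pi)f(A,\pi)\}^{1/2}.$$

It follows that $d(\lambda^\pi)\le4t+f(A,\pi)$. By (7),

$$\Pr\{d(\lambda^\pi)>88t\}\le2e^te^{-84t/16}=2e^{-17t/4}.\tag{8}$$

Next, round each entry up to the largest value in its block, putting $\bar\lambda_r=\lambda_{2^{\lfloor\log_2r\rfloor}}$. Then

$$\lambda_r\le\bar\lambda_r\le\lambda_{\lceil r/2\rceil}.$$

Split the vector $(\lambda_{\lceil r/2\rceil})_{r\le p}$ into its odd and even positions, filling the other positions with zeros. Each part is a rearrangement of $\lambda$ with some entries set to 0. After random permutation, its effective dimension is therefore stochastically no larger than $d(\lambda^\pi)$. Subadditivity and (8) yield

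$$\Pr\{d(\bar\lambda^\pi)>176t\}\le4e^{-17t/4}\le e^{-t}/4.$$

Rounding up can only decrease $b$. Intersecting with $A$, we find that $T(\bar\lambda^\pi,\theta)\le178t$ with probability at least $e^{-t}/4$. For each such $\pi$, Lemma 1 and Markov's inequality give

$$D_{\bar\lambda^\pi}\{\mathcal A(\theta,360t)\}\ge1/2.$$

Finally, $\prod_{j\in\gamma}\bar\lambda_{\pi(j)}$ depends only on the type of $\gamma$. Conditional on any type of positive probability, $D_{\bar\lambda^\pi}$ is thus exactly the distribution in step 3. The normalizing constant in step 2 is at most $2^J\le2p$, so

$$w(\gamma\mid\pi)\ge\frac{2^{-p_\gamma}}{2p}D_{\bar\lambda^\pi}(\gamma).$$

Combining these bounds gives $w\{\mathcal A(\theta,360t)\}\ge e^{-t}2^{-360t}/(16p)\ge e^{-360t}/p$. ∎

### 3.4 Proof of Theorem 1

We use a random net argument (Haussler and Welzl 1987). A model belongs to $\mathcal A(\theta,s)$ exactly when

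$$\operatorname{tr}\{(I-\theta\theta^T)P_\gamma\}\le s-\|\theta\|^2.$$

The matrices $P_\gamma$ lie in a linear space of dimension at most $p(p+1)/2$. Half-spaces in that space have Vapnik–Chervonenkis dimension at most $p(p+1)/2+1\le p^2$. By Sauer's lemma, there are at most $(2^p+1)^{p^2}\le e^{p^3}$ distinct sets $\mathcal A(\theta,s)$.

A set $\mathcal A$ with $w(\mathcal A)>0$ is missed by the first $\lceil2p^3/w(\mathcal A)\rceil$ draws with probability at most $e^{-2p^3}$. Hence, with probability at least $1-e^{-p^3}$, every such set contains a model with $1+i_\gamma\le3p^3/w(\mathcal A)$. Fix a list with this property.

Given $\theta$, apply Theorem 3 with $t=\Psi(\theta)+1$. It provides a model with

$$\|(I-P_\gamma)\theta\|^2+\Delta_\gamma\le1080t+8\log p+2\log3.$$

If the right side is at most $N/72$, this model belongs to $\Gamma$ and Theorem 2 applies. Otherwise $n\le C(t+\log p)$. In both cases,

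$$\min\{\operatorname{Risk}(\theta),n\}\le C\{\Psi(\theta)+\log p\}.\tag{9}$$

Together with (6), this proves (3). ∎

*Remark.* Exchangeability can be dropped if the list may depend on the competitor. Suppose that $\Pi$ is only sign invariant, and draw the list from $w_\Pi=\int D_{\beta^2}\,\Pi(d\beta)$. For $t=128\rho_\Pi(\theta)+1$, Lemma 2 gives $Ee^{-T(\beta^2,\theta)}\ge e^{-t}$, so $\Pi\{T(\beta^2,\theta)\le2t\}\ge e^{-t}/2$. Lemma 1 then gives $w_\Pi\{\mathcal A(\theta,4t)\}\ge e^{-t}/4$. The preceding argument proves (3) with $\rho_\Pi$ in place of $\rho^*$.

## 4. COMPARISONS WITH INDEPENDENT PRIORS

In Sections 4.1 and 4.2, the prior is (1)–(2) with one fixed list satisfying (9).

### 4.1 Sparse and Dense Signals

**Corollary 1.** For every $\theta$, every $\tau\ge0$, and every $\beta$ with $k$ nonzero entries,

$$\min\{\operatorname{Risk}(\theta),n\}\le C\{k\log(ep/k)+T(\tau\mathbf 1,\theta-X\beta)+\log p\},$$

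where the first term is 0 if $k=0$.

*Proof.* Let $\lambda$ equal $M$ on the support of $\beta$ and $\tau$ elsewhere. Then $d(\lambda)\le k+d(\tau\mathbf 1)$. By (4), $\lim_{M\to\infty}b(\lambda,\theta)\le b(\tau\mathbf 1,\theta-X\beta)$. A random permutation leaves $\lambda$ unchanged with probability at least $\binom pk^{-1}$. Hence

$$\Psi(\theta)\le\log\tbinom pk+k+T(\tau\mathbf 1,\theta-X\beta),$$

and (9) applies. ∎

The case $\tau=0$ is a sparse oracle inequality with unknown variance. For a dense example, let the $i$th largest eigenvalue of $XX^T$ be at most $ni^{-2m}$, where $m>1/2$ is fixed, and let $\theta=Xc$ with $\|c\|\le1$. Taking $k=0$ and $\tau=n^{-1/(2m+1)}$ gives a bound of order $n^{1/(2m+1)}+\log p$. The search over subsets costs no logarithmic factor. The general case covers sums of sparse and dense signals, the setting of Chernozhukov, Hansen, and Liao (2017), on every design.

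### 4.2 Bayes Risk When the Competitor Is Correct

Now let $\theta=X\beta$ with $\beta$ actually drawn from $\Pi$, and take $\sigma=1$. Let $r$ be the smallest Bayes risk of any estimator of $\theta$ that knows $\Pi$ and $\sigma$. Put $\bar R=E\min\{\operatorname{Risk}(\theta),n\}$.

**Corollary 2.**

(a) Suppose that the $\beta_j$ are iid with mean 0, finite variance $\tau$, and a locally absolutely continuous density with finite Fisher information $\mathcal J$. Then $\bar R\le C(\tau\mathcal Jr+\log p)$.

(b) Suppose that the $\beta_j$ are independent $\mathrm N(0,\lambda_j)$ given $\lambda$, where $\lambda$ has any distribution. Then $\bar R\le C\{r\log(e+p/r)+\log p\}$.

(c) For every symmetric $\Pi$, $\bar R\le C\{\mathcal I(\theta;Y)+\log p\}$, where $\mathcal I$ denotes mutual information.

*Proof.* (a) We have $Eb(\tau\mathbf 1,\theta)=d(\tau\mathbf 1)$, so Corollary 1 gives $\bar R\le C\{d(\tau\mathbf 1)+\log p\}$. The score $S$ of the joint density of $(\beta,Y)$ with respect to $\beta$ satisfies $E[S\mid Y]=0$, $E\beta S^T=-I$, and $ESS^T=X^TX+\mathcal JI$. The Cauchy–Schwarz inequality gives the van Trees bound

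$$r\ge\operatorname{tr}\{X(X^TX+\mathcal JI)^{-1}X^T\}=d(\mathcal J^{-1}\mathbf 1).$$

Since $\tau\mathcal J\ge1$, we have $d(\tau\mathbf 1)\le\tau\mathcal J\,d(\mathcal J^{-1}\mathbf 1)\le\tau\mathcal Jr$.

(b) Revealing $\lambda$ reduces the Bayes risk to $Ed(\lambda)$, so $ET(\lambda,\theta)=2Ed(\lambda)\le2r$. By Lemma 1, some model has $p_\gamma+\|(I-P_\gamma)\theta\|^2\le T(\lambda,\theta)$. Corollary 1 with $\tau=0$ bounds the truncated risk by $C\{T\log(e+p/T)+\log p\}$. The function $x\log(e+p/x)$ is increasing and concave, and Jensen's inequality completes the proof.

(c) Assume that $\mathcal I(\theta;Y)<\infty$. Let $\theta'$ be a posterior draw under $\Pi$, and put $\xi=Y-\theta$, $\delta=\theta'-\theta$, and $V=E\|\delta\|^2$. Both $\xi$ and $\xi-\delta$ are standard normal, so $E\xi^T\delta=V/2$. The function $\exp(\xi^T\delta/2-\|\delta\|^2/8)$ would have mean 1 if $\xi$ were independent of $(\theta,\theta')$. The variational formula for relative entropy therefore gives

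$$V/8\le\mathcal I\{\xi;(\theta,\theta')\}=\mathcal I(Y;\theta'\mid\theta)=\mathcal I(\theta;Y)-\mathcal I(\theta;\theta').$$

The same formula, applied to the law of $\theta'$ given $\theta$, yields $E\rho_\Pi(\theta)\le V/2+\mathcal I(\theta;\theta')\le4\mathcal I(\theta;Y)$. Now use (3). ∎

The product $\tau\mathcal J$ equals 1 for normal priors and 2 for Laplace priors. Thus, when ridge regression or the Bayesian lasso is exactly correct, the truncated risk of our prior is within a constant factor and an additive $C\log p$ of the optimal Bayes risk.

### 4.3 Bayes Factors for the Hyper-*g* Prior

Lemma 1 also gives a comparison for the original hyper-$g$ prior, $\pi(g)\propto(1+g)^{-a/2}$ with $a>2$, that holds for every dataset. Let $m_{\rm ind}$ be the marginal likelihood when the standardized coefficients are independent $\mathrm N(0,\lambda_j)$ given $\lambda$, and $\lambda$ has any distribution. Let $m_g$ be the marginal likelihood under the hyper-$g$ prior with model probabilities $E_\lambda D_\lambda(\gamma)$. Both use $p(\alpha,\sigma^2)\propto\sigma^{-2}$. Define

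$$R_\lambda^2=\frac{Y^TH_\lambda Y}{\|Y\|^2},\qquad F_\lambda=\frac{R_\lambda^2/d(\lambda)}{(1-R_\lambda^2)/N},$$

with $F_\lambda=0$ if $d(\lambda)=0$.

**Theorem 4.** For every design and every $Y\ne0$,

$$\log\frac{m_{\rm ind}(Y)}{m_g(Y)}\le E_{\rm ind}\left[\frac{d(\lambda)+a-2}{2}\log(1+F_\lambda)+\log\Big(1+\frac{d(\lambda)}{a-2}\Big)\,\middle|\,Y\right].$$

*Proof.* Put $u=1/(1+g)$ and $R_\gamma^2=\|P_\gamma Y\|^2/\|Y\|^2$. The Bayes factor of $\gamma$ against the null model, given $u$, is $u^{p_\gamma/2}\{1-(1-u)R_\gamma^2\}^{-N/2}$. This is log-convex in $(p_\gamma,R_\gamma^2)$. By Lemma 1 and Jensen's inequality, its average under $D_\lambda$ is at least

$$u^{d/2}\{1-(1-u)R_\lambda^2\}^{-N/2}\ge u^{d/2}e^{-udF_\lambda/2}(1-R_\lambda^2)^{-N/2}.$$

The Bayes factor of the independent prior, given $\lambda$, is $\det(I+K_\lambda)^{-1/2}(1-R_\lambda^2)^{-N/2}$. For $u\le1/(1+F_\lambda)$,

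$$e^{-udF_\lambda/2}\ge e^{-d/2}\ge\det(I+K_\lambda)^{-1/2}.$$

Integrate over this range against the density $(a/2-1)u^{a/2-2}$. Given $\lambda$, the ratio of the hyper-$g$ marginal likelihood to the independent one is then at least

$$\{1+d/(a-2)\}^{-1}(1+F_\lambda)^{-(d+a-2)/2}.$$

The mean of that ratio under the independent posterior is $m_g/m_{\rm ind}$. A second use of Jensen's inequality proves the theorem. ∎

The evidence against invariance is thus limited to about $\frac12\log(1+F_\lambda)$ per effective parameter, however large $p$ may be.

## 5. LOWER BOUNDS

### 5.1 The Term log *p*

**Theorem 5.** For each $C_0\ge1$, there is a $c>0$ with the following property. For all sufficiently large $L$, with $p=2^{L+1}-2$ and any $n>L$, there is a design on which every estimator, even with $\sigma=1$ known, satisfies

$$\sup_{\theta\in\operatorname{span}(X)}\big[E\|\hat\theta-\theta\|^2-C_0\rho^*(\theta)\big]\ge c\log p.$$

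*Proof.* Let $e_1,\dots,e_L$ be orthonormal. The $l$th group of columns consists of $2^l$ copies of $\eta^le_l$, where $\eta>0$ is small. Put $\delta=e^{-40C_0}$ and $v=\{\log(1/\delta)\}^{1/2}$. For $A\subseteq\{1,\dots,L\}$, let $\theta_A=v\sum_{l\in A}e_l$.

Consider the iid prior with mass $2^{-i-2}$ at each of $\pm v\eta^{-i}$, $i\in A$, and the remaining mass at 0. A coefficient has modulus at least $v\eta^{-l}$ with probability $q_l=\sum_{i\in A,\,i\ge l}2^{-i-1}\le1/2$. Note that $\sum_l2^lq_l\le|A|$.

Let $\mathcal E$ be the event that one coefficient in each group $l\in A$ equals $v\eta^{-l}$ and that every other coefficient, in any group $l$, has modulus less than $v\eta^{-l}$. Then

$$\Pr(\mathcal E)\ge4^{-|A|}\prod_l(1-q_l)^{2^l}\ge e^{-4|A|}.$$

On $\mathcal E$, each of the $L$ coordinates of $X\beta-\theta_A$ has modulus at most $pv\eta$. For sufficiently small $\eta$, it follows that $\rho^*(\theta_A)\le4|A|+1$ for all $A$.

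Now include each $l$ in $A$ independently with probability $\delta$. When $Y_l\le v$, the posterior odds of $l\in A$ are at most $\delta^{1/2}/(1-\delta)\le1$. The posterior mean of that coordinate therefore errs by at least $v/2$ with probability at least $\delta/2$. The Bayes risk is at least $L\delta v^2/8=5C_0L\delta$, whereas $E\rho^*(\theta_A)\le4L\delta+1$. The supremum is consequently at least $C_0(L\delta-1)$. ∎

Since $n$ may be arbitrarily large here, the truncation in (3) does not affect this conclusion. The proof uses only iid competitors.

### 5.2 Failure of Independent Mixtures

Let $\sigma=1$ be known. For a distribution $G$ on $[0,\infty)$, let $\hat\theta_G$ be the posterior mean of $X\beta$ when the $\beta_j$ are iid with law $\int\mathrm N(0,\lambda)\,G(d\lambda)$. Any hierarchical or empirical Bayes treatment of $G$ gives an estimator

$$\hat\theta=\int\hat\theta_G\,\nu(dG),\tag{10}$$

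where the probability measure $\nu$ may depend on both $X$ and $Y$.

**Theorem 6.** For all large $n$, there is a design with $4n-10$ columns of unit length, and a mean $\theta$ in the span of two columns with $\|\theta\|^2=N$, for which the following holds. With probability tending to 1, all estimators (10) simultaneously have $\|\hat\theta-\theta\|^2\ge N/32$. The prior of Theorem 1 has $\operatorname{Risk}(\theta)\le C\log n$.

Appendix B contains the proof. The design has repeated columns and one pair at an exponentially small angle. The theorem does not cover priors that assign different distributions to different coefficients.

## 6. DISCUSSION

For estimating the mean, these results give an answer to the question of Liang et al. (2008) at the level of rates. One multivariate mixture of $g$ priors attains the prior-mass rate of every symmetric prior, up to a constant factor and an additive $\log p$ that is unavoidable in general, whenever the bound is below $n$. No tuning of an iid normal scale mixture gives such a guarantee on all designs. Neither dense signals nor effects of unequal size require giving up invariance within models.

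The conclusion has limits. Theorem 1 compares a risk with a prior-mass rate, and at a particular $\theta$ the actual risk of a competitor can be smaller than its rate. Our comparisons with actual performance are those of Corollary 2, Theorem 4, and Theorem 6. The constants are large, the list can be exponentially long, and we provide no efficient algorithm for the posterior.

The prior is also designed for estimation. For fixed $p$ and large $n$, Corollary 1 bounds its risk uniformly over the column space, a property that conflicts with selection consistency (Yang 2005). It remains open whether (3) holds for the model averaging estimator when the model weights are taken directly from $w$, without forming a list.

## APPENDIX A: PROOF OF THEOREM 2

Take $\sigma=1$ and write $Y=\theta+\xi$. Put $B_\gamma=\|(I-P_\gamma)\theta\|^2$ and $Q_\gamma=\|(I-P_\gamma)Y\|^2$. Almost surely, $Q_\gamma>0$ for all $\gamma\in\Gamma$. Fix $\gamma_0\in\Gamma$, and abbreviate its quantities to $B_0,Q_0,\Delta_0$. We use throughout that $\Delta_\gamma\ge1$ and

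$$\sum_\gamma e^{p_\gamma-\Delta_\gamma}\le\sum_{i\ge1}(1+i)^{-2}<2^{-1/2}.$$

### A.1 The Posterior Within a Model

With $u=1/(1+g)$ and $S=(1-u)Q_\gamma+u\|Y\|^2$, the posterior is

$$p(\gamma,u\mid Y)\propto e^{-18\Delta_\gamma}u^{N/8-1}S^{-N/2},\qquad0<u\le1/n.$$

Thus $p(\gamma\mid Y)\propto e^{-18\Delta_\gamma}f(Q_\gamma)$, where

$$f(x)=\int_0^{1/n}u^{N/8-1}\{(1-u)x+u\|Y\|^2\}^{-N/2}\,du,\qquad0<x\le\|Y\|^2.$$

Let $E_x$ denote expectation under the normalized integrand, with $S=(1-u)x+u\|Y\|^2$. The derivative of $u^{N/8}S^{1-N/2}$ has a nonnegative integral over $(0,1/n)$, so

$$(N/8)E_xS\ge(N/2-1)(E_xS-x).$$

This gives $E_xS\le3x/2$. Since $-xf'(x)/f(x)=(N/2)E_x\{(1-u)x/S\}$, Jensen's inequality yields

$$N/4\le-xf'(x)/f(x)\le N/2.\tag{A.1}$$

Given $(\gamma,u)$, the posterior of the mean has expectation $(1-u)P_\gamma Y$ and total variance $(1-u)p_\gamma S/(N-2)$. Also, $u^2\|P_\gamma Y\|^2\le S/n$. The posterior expected loss $\ell_\gamma$ within model $\gamma$ therefore satisfies

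$$\ell_\gamma\le2\|P_\gamma Y-\theta\|^2+2(p_\gamma+2)Q_\gamma/N.\tag{A.2}$$

We must bound the expectation of $\ell=\sum_\gamma p(\gamma\mid Y)\ell_\gamma$.

### A.2 Reduction to a Typical Event

We have $p(\gamma\mid Y)\le p(\gamma\mid Y)/p(\gamma_0\mid Y)$ and $18\Delta_0\le N/4$. By (A.1),

$$\Pr(Q_\gamma>sQ_0\mid Y)\le(e/s)^{N/4},\qquad s\ge1.\tag{A.3}$$

Integration gives $E[Q_\gamma\mid Y]\le2eQ_0$. Since $\|P_\gamma Y-\theta\|^2\le2Q_\gamma+2\|\xi\|^2$ and $Q_0\le2B_0+2\|\xi\|^2$, it follows from (A.2) that

$$\ell\le C(B_0+\|\xi\|^2).\tag{A.4}$$

This proves the required bound if $B_0>N$. Assume from now on that $B_0\le N$.

Let $W_\gamma$ be the squared length of the projection of $\xi$ onto the span of $X_\gamma$ and $\theta$. Expanding $Q_\gamma$ gives

$$B_\gamma/2-2W_\gamma\le Q_\gamma-\|\xi\|^2\le2B_\gamma+W_\gamma.\tag{A.5}$$

Put $Z=\max_{\gamma\in\Gamma}(W_\gamma-4\Delta_\gamma)_+$. Because $Ee^{W_\gamma/4}\le2^{(p_\gamma+1)/2}$, a union bound gives $\Pr(Z>z)\le e^{-z/4}$ for $z\ge0$. In particular, $EZ\le4$.

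The event

$$\mathcal G=\{N/2\le\|\xi\|^2\le2N,\ Z\le N/16\}$$

fails with probability exponentially small in $N$. By (A.4) and the Cauchy–Schwarz inequality, its complement contributes at most $C$ to $E\ell$. On $\mathcal G$, every $\gamma\in\Gamma$ has $W_\gamma\le N/8$, so (A.5) gives $Q_\gamma\ge N/4$ and $Q_0\le5N$.

### A.3 The Posterior Across Models

Work on $\mathcal G$, where $\ell_\gamma\le CQ_\gamma$. By (A.3), models with $Q_\gamma>10Q_0$ contribute at most $CN(e/10)^{N/4}\le C$ to $\ell$. Let $\Gamma'$ consist of the remaining models.

For $\gamma\in\Gamma'$, both $Q_\gamma$ and $Q_0$ lie in $[N/4,50N]$. Between these two values, (A.1) gives $1/200\le-(\log f)'\le2$. Hence

$$\log\{f(Q_\gamma)/f(Q_0)\}\le h(Q_\gamma-Q_0),\qquad h(z)=\max(-z/200,-2z).$$

The function $h$ is decreasing and has Lipschitz constant 2. By (A.5), $Q_\gamma-Q_0\ge B_\gamma/2-(2W_\gamma+2B_0+W_{\gamma_0})$. Therefore

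$$\log\{f(Q_\gamma)/f(Q_0)\}\le-B_\gamma/400+16\Delta_\gamma+4B_0+8\Delta_0+6Z.$$

With $M=4B_0+26\Delta_0+6Z$, we obtain

$$p(\gamma\mid Y)\le\exp(M-B_\gamma/400-2\Delta_\gamma),\qquad\gamma\in\Gamma'.$$

The variable $U=(B_\gamma/400+\Delta_\gamma)\mathbb 1\{\gamma\in\Gamma'\}$ thus satisfies $E[e^U\mid Y]\le1+e^M$. By Jensen's inequality, $E[U\mid Y]\le M+\log2$.

For $\gamma\in\Gamma'$, (A.2) gives

$$\ell_\gamma\le2(B_\gamma+W_\gamma)+100(p_\gamma+2)\le C(B_\gamma+\Delta_\gamma+Z).$$

Thus $\ell\le C(B_0+\Delta_0+Z)$ on $\mathcal G$. Taking expectations completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 6

Let $e_1,\dots,e_N$ be an orthonormal basis, and put $M=e^{9N}$ and $\epsilon=1/M$. The columns are

$$x_1=e_1,\qquad x_2=(1-\epsilon^2)^{1/2}e_1+\epsilon e_2,$$

together with four copies of each of $e_3,\dots,e_N$. Take $\theta=N^{1/2}e_2$. The uniform prior on signed permutations of its two-sparse coefficient vector shows that $\rho^*(\theta)\le\log(4p^2)$. The upper bound follows from Theorem 1.

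Write $y=(Y_1,Y_2)^T$. The event on which $\|y\|^2\le2N$ and $\sum_{i\ge3}Y_i^2\ge N/2$ has probability tending to 1, and we work on this event.

Fix $G$. The posterior factors over the first pair and the groups of four. For every $G$, we have $|\hat\theta_{G,2}|\le\|y\|$ and $\hat\theta_{G,i}=c_iY_i$ with $c_i\in[0,1]$ for $i\ge3$. Let $A=1+\lambda_1+\lambda_2$, where $\lambda_1,\lambda_2$ are independent draws from $G$. Put

$$s=EA^{-1/2},\qquad s'=E[A^{-1/2};A>M].$$

### Case 1: $s'\le e^{-2N}s$

For the first pair, $\det(I+K)=A+\epsilon^2\lambda_1\lambda_2$. This is always at least $A$, and it is at most $2A$ when $A\le M$. The exponential factor in the likelihood lies between $e^{-N}$ and 1. Hence

$$\Pr(A>M\mid y)\le\frac{s'}{2^{-1/2}e^{-N}(s-s')}\le3e^{-N}.$$

When $A\le M$, we have $\|He_2\|^2\le e_2^TKe_2=\epsilon^2\lambda_2\le1/M$. The conditional posterior mean is $Hy$, so

$$|\hat\theta_{G,2}|\le(2N)^{1/2}(M^{-1/2}+3e^{-N})\le4(2N)^{1/2}e^{-N}.$$

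Such a prior misses the signal.

### Case 2: $s'>e^{-2N}s$

Given the four prior variances in a group, $Y_i$ has marginal variance $V=A+A'-1$, where $A$ and $A'$ are independent copies of the variable above. Since $V\ge(AA')^{1/2}\ge1$,

$$EV^{-3/2}\le EV^{-1}\le s^2.$$

When $A,A'>M$, we have $V\le2AA'/M$, and so $EV^{-1/2}\ge(M/2)^{1/2}s'^2$. The factor $\exp\{-Y_i^2/(2V)\}$ is increasing in $V$, so weighting by it can only lower the mean of $1/V$. Consequently,

$$1-c_i=E[V^{-1}\mid Y_i]\le\frac{EV^{-3/2}}{EV^{-1/2}}\le(2/M)^{1/2}e^{4N}\le\frac12.$$

Such a prior fits the noise.

Now consider (10). If $\nu$ gives Case 2 probability at most $1/2$, then $|\hat\theta_2|\le(N/2)^{1/2}+o(1)$, and the loss exceeds $N/16$ for large $N$. Otherwise $|\hat\theta_i|\ge|Y_i|/4$ for every $i\ge3$, and the loss is at least $N/32$. ∎

## REFERENCES

Baraud, Y., Giraud, C., and Huet, S. (2009), "Gaussian Model Selection With an Unknown Variance," *The Annals of Statistics*, 37, 630–672.

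Bayarri, M. J., Berger, J. O., Forte, A., and García-Donato, G. (2012), "Criteria for Bayesian Model Choice With Application to Variable Selection," *The Annals of Statistics*, 40, 1550–1577.

Birgé, L., and Massart, P. (2001), "Gaussian Model Selection," *Journal of the European Mathematical Society*, 3, 203–268.

Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010), "The Horseshoe Estimator for Sparse Signals," *Biometrika*, 97, 465–480.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. W. (2015), "Bayesian Linear Regression With Sparse Priors," *The Annals of Statistics*, 43, 1986–2018.

Chernozhukov, V., Hansen, C., and Liao, Y. (2017), "A Lava Attack on the Recovery of Sums of Dense and Sparse Signals," *The Annals of Statistics*, 45, 39–76.

Dereziński, M., Khanna, R., and Mahoney, M. W. (2020), "Improved Guarantees and a Multiple-Descent Curve for Column Subset Selection and the Nyström Method," arXiv:2002.09073.

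Gao, C., van der Vaart, A. W., and Zhou, H. H. (2020), "A General Framework for Bayes Structured Linear Models," *The Annals of Statistics*, 48, 2848–2878.

George, E. I. (2010), "Dilution Priors: Compensating for Model Space Redundancy," *IMS Collections*, 6, 158–165.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000), "Convergence Rates of Posterior Distributions," *The Annals of Statistics*, 28, 500–531.

Haussler, D., and Welzl, E. (1987), "ε-Nets and Simplex Range Queries," *Discrete & Computational Geometry*, 2, 127–151.

Jiang, W., and Zhang, C.-H. (2009), "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *The Annals of Statistics*, 37, 1647–1684.

Kojima, M., and Komaki, F. (2016), "Determinantal Point Process Priors for Bayesian Variable Selection in Linear Regression," *Statistica Sinica*, 26, 97–117.

Leamer, E. E., and Chamberlain, G. (1976), "A Bayesian Interpretation of Pretesting," *Journal of the Royal Statistical Society*, Ser. B, 38, 85–94.

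Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Liang, F., Paulo, R., Molina, G., Clyde, M. A., and Berger, J. O. (2008), "Mixtures of *g* Priors for Bayesian Variable Selection," *Journal of the American Statistical Association*, 103, 410–423.

Park, T., and Casella, G. (2008), "The Bayesian Lasso," *Journal of the American Statistical Association*, 103, 681–686.

Porwal, A., and Rodriguez, A. (2024), "Dirichlet Process Mixtures of Block *g* Priors for Model Selection and Prediction in Linear Models," arXiv:2411.00471.

Robbins, H. (1951), "Asymptotically Subminimax Solutions of Compound Statistical Decision Problems," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, Berkeley: University of California Press, pp. 131–148.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

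Som, A., Hans, C. M., and MacEachern, S. N. (2014), "Block Hyper-*g* Priors in Bayesian Regression," arXiv:1406.6419.

Talagrand, M. (1995), "Concentration of Measure and Isoperimetric Inequalities in Product Spaces," *Publications Mathématiques de l'IHÉS*, 81, 73–205.

Yang, Y. (2005), "Can the Strengths of AIC and BIC Be Shared? A Conflict Between Model Identification and Regression Estimation," *Biometrika*, 92, 937–950.

Zellner, A. (1986), "On Assessing Prior Distributions and Bayesian Regression Analysis With *g*-Prior Distributions," in *Bayesian Inference and Decision Techniques*, eds. P. K. Goel and A. Zellner, Amsterdam: North-Holland, pp. 233–243.

Zhang, T. (2006), "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation," *The Annals of Statistics*, 34, 2180–2210.
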